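\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rek}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\hH}{\widehat{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title[Toeplitz ensembles with periodic Gaussian weights]{GOE Statistics for Toeplitz Ensembles with Gaussian Weights of Polylogarithmic Period}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
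Beckwith, Luo, Miller, Shen and Triantafillou asked how a structured ensemble can be enlarged so that it behaves like the ensemble of all real symmetric matrices. They recovered the semi-circle by giving each entry an independent sign. We show that for Toeplitz matrices a much smaller enlargement recovers even the local statistics. We take Gaussian weights that repeat with period $r$ along each diagonal, which gives the $N\times N$ real symmetric Gaussian block Toeplitz ensemble with blocks of size $r$. If $r$ exceeds a fixed power of $\log N$, then in the bulk the semi-circle law holds down to polylogarithmic multiples of the mean spacing, and the eigenvectors are completely delocalized. If both $r$ and $N/r$ exceed a fixed power of $\log N$, then the eigenvalues near each bulk energy have the same limiting law as those of the Gaussian Orthogonal Ensemble. Thus GOE statistics occur for matrices of polylogarithmic displacement rank.

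The proof uses the resolvent to define an electrical network on the Fourier frequencies, and bounds the resistance of this network along a Brownian flow.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Background}

A real symmetric Toeplitz matrix has only $N$ free entries, and its spectrum differs from that of a Wigner matrix. Its limiting spectral measure has unbounded support \cite{BDJ,HM}. On the scale of single spacings, heuristics and numerics point to statistics of intermediate type, with eigenvectors that are multifractal in the Fourier basis \cite{Bo,BG}. Bogomolny and Giraud \cite{BG} find the same features in several ensembles of bounded \emph{displacement rank}, that is, ensembles whose matrices intertwine two shifts up to an error of bounded rank.

Beckwith, Luo, Miller, Shen and Triantafillou \cite{BLMST} asked whether such ensembles can be ``fattened'' until the behavior of the full ensemble returns. They took the Hadamard product with a symmetric matrix of independent signs, and proved that unbiased signs give the semi-circle. This uses about $N^2/2$ new random variables, and the conclusion concerns only the global density. We ask how much less will do, and whether the spacings return as well. To measure the amount of fattening we let the weights repeat.

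\begin{defi}\label{def:ens}
Let $N=nr$, and let $S$ be an $N\times N$ symmetric Toeplitz matrix with entries $\pm1$. Let $\Omega=(\omega_{ij})$ have centered Gaussian entries of variance $1+\delta_{ij}$, independent except for the relations
\[
\omega_{ij}=\omega_{ji}=\omega_{i+r,j+r}.
\]
The \textbf{Toeplitz ensemble with Gaussian weights of period $r$} is $H=N^{-1/2}S\circ\Omega$.
\end{defi}

The weights absorb the signs of $S$, so $H$ is the Gaussian block Toeplitz matrix with $n\times n$ blocks of size $r$. For $r=1$ it is a Toeplitz matrix, and for $r=N$ it is drawn from the Gaussian Orthogonal Ensemble (GOE). It has at most $Nr$ free entries, and its commutator with the shift by $r$ has rank at most $2r$.

The global behavior of block Toeplitz ensembles is well understood \cite{ROBS,LLW,BBGH}. In particular, the limit is the semi-circle when $n$ and $r$ both grow, and is a different measure when $r$ is fixed \cite{BBGH}. We know of no earlier determination of the local statistics when $r$ is small compared with $N$.

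The closest results on small scales concern band matrices. Building on the flow method of \cite{SW,DY}, Yau and Yin \cite{YY} proved delocalization and universality in one dimension. Fan, Yang and Yin \cite{FYY} treat power-law profiles, and Lai and Yang \cite{LY} prove delocalization at polylogarithmic band width in two dimensions; see also \cite{And} for Anderson models at weak disorder. In the Fourier basis our $H$ resembles the \emph{critical} power-law band matrix of \cite{MFDQS} with band width $r$. However, its $N^2$ entries are linear in only $Nr$ variables, so results for independent entries do not apply.

We use the following notation.
\begin{itemize}
\item $\ell=\log N$. The eigenvalues of $H$ are $\lambda_1\le\dots\le\lambda_N$, with real orthonormal eigenvectors $v_1,\dots,v_N$.
\item $\rho(x)=\frac1{2\pi}\sqrt{4-x^2}$ is the semi-circle density. Its Stieltjes transform $m=m(z)$ satisfies $z+m=-1/m$ and $|m|\le1$.
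\item ${\rm Sine}_1$ is the bulk limit of the GOE eigenvalue process, with unit intensity.
\item An event holds \emph{with overwhelming probability} if, for each $D$, it fails with probability at most $N^{-D}$ for large $N$.
\item $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ the Frobenius norm, and $\preceq$ the order on quadratic forms.
\end{itemize}

\subsection{Results}

Our main result is that a polylogarithmic period suffices.

\begin{thm}\label{thm:goe}
There is an absolute constant $A_1$ with the following property. Let $H$ be as in Definition \ref{def:ens}, with $\min(r,N/r)\ge(\log N)^{A_1}$. Then as $N\to\infty$ the point process
\[
\sum_{a=1}^N\delta_{N\rho(E)(\lambda_a-E)}
\]
converges in law to ${\rm Sine}_1$, uniformly for $E$ in compact subsets of $(-2,2)$.
\end{thm}

\begin{cor}\label{cor:gaps}
Under the same assumptions, fix a compact interval $J\subset(-2,2)$ of positive length and $x>0$. Then
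\[
\frac{\E\,\#\{a:\lambda_a\in J,\ N\rho(\lambda_a)(\lambda_{a+1}-\lambda_a)\le x\}}{N\int_J\rho}
\]
converges to the value at $x$ of the distribution function of the limiting GOE spacing.
\end{cor}

These rest on a local semi-circle law, which needs no upper bound on $r$.

\begin{thm}\label{thm:local}
There is an absolute constant $A_0$ with the following property. Fix $\delta>0$, let $H$ be as in Definition \ref{def:ens} with $r\ge\ell^{A_0}$, and let $u,v$ be deterministic unit vectors. With overwhelming probability,
\[
\big|u^*(H-z)^{-1}v-m(z)u^*v\big|\le\frac{\ell^3}{\sqrt{\min(r,N\im z)}}
\]
for all $z$ with $|\re z|\le2-\delta$ and $\ell^{A_0}/N\le\im z\le1$. Moreover, with overwhelming probability $|u^*v_a|^2\le2\ell^{A_0}/N$ for all $a$ with $|\lambda_a|\le2-\delta$.
\end{thm}

\begin{rek}\label{rek:circ}
Theorem \ref{thm:goe} depends on the fact that the diagonals do not wrap around. If they do, we get a block circulant ensemble, whose spectral measure also approaches the semi-circle as $r$ grows \cite{KKMSX}. A Gaussian block circulant matrix splits into about $n/2$ independent pieces, and eigenvalues from different pieces do not repel.
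\end{rek}

We write $H$ as a compression of a matrix that is block diagonal in frequency, as Sen and Vir\'ag \cite{SV} do for $r=1$. The squared blocks of the resolvent $G$ are conductances on the set of frequencies. In this network a function $f$ has Dirichlet energy $\|[f,G]\|_F^2/r$. Since $f$ commutes with the noise, the errors in the evolution of this energy are small \emph{relative to the energy itself}. We can therefore carry a lower bound on the conductance, which comes from the compression, down to polylogarithmic multiples of the mean spacing. The idea that conductance governs delocalization is due to Thouless \cite{Th}.

We set up the flow in \S\ref{sec:prelim} and prove Theorem \ref{thm:local} in \S\ref{sec:resolvent}. In \S\ref{sec:overlaps} we show that nearby eigenvectors are almost orthogonal to each other's shifts. We use this in \S\ref{sec:spacing} to prove Theorem \ref{thm:goe}.

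\section{Resolvent Preliminaries}\label{sec:prelim}

\noindent\textbf{Note:} Constants $C,c$ may depend on $\delta$. We write $X\lesssim Y$ if $X\le C\ell^{a}Y$ for an absolute exponent $a$ that does not depend on $A_0$.

\subsection{Frequencies}

We work in $\mathbb{C}^{2n}\otimes\mathbb{C}^r$, and let $\Pi$ be the projection onto the first $n$ layers. The letter $\theta$ runs over the $2n$ odd multiples of $\pi/2n$ in $(-\pi,\pi)$. The Fourier basis is
\[
e_{\theta\alpha}=(2n)^{-1/2}(e^{ix\theta})_{0\le x<2n}\otimes e_\alpha,\qquad 1\le\alpha\le r.
\]
Let $P_\theta$ project onto frequency $\theta$, so that $P_\theta^T=P_{-\theta}$. We write $X_{\theta\theta'}$ for the $r\times r$ blocks of $X$ in this basis. A function $f(\theta)$ also denotes the operator $\sum f(\theta)P_\theta$. Thus $Z=\sum e^{i\theta}P_\theta$ is the cyclic shift of the layers with one change of sign, and is real.

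For $\theta>0$ let $D_\theta$ be independent $r\times r$ GUE matrices with $\E|D_\theta(\alpha,\beta)|^2=2/r$, and put $D_{-\theta}=\overline{D_\theta}$. Let $\hH$ be block diagonal with $\hH_{\theta\theta}=D_\theta$. It is real symmetric, and we write $\hH=\sum_j\xi_jB_j$ with independent standard real Gaussians $\xi_j$.

\begin{lem}\label{lem:embed}
The compression $\Pi\hH\Pi$ has the law of $H$. For every matrix $X$,
\begin{gather}
\cS(X):=\sum_jB_jXB_j=\frac2r\sum_\theta\Big(\tr(X_{\theta\theta})P_\theta+P_\theta X^TP_{-\theta}\Big),\label{eq:S}\\
\sum_jB_j\tr(B_jX)=\frac2r\sum_\theta P_\theta(X+X^T)P_\theta,\qquad
\sum_j|\tr(B_jX)|^2\le\frac4r\sum_\theta\|X_{\theta\theta}\|_F^2,\label{eq:var}
\end{gather}
with equality in the last bound if $X=X^T$. If $X\succeq0$, then
\begin{equation}\label{eq:Snorm}
\|\cS(X)\|\le\frac4r\max_\theta\tr X_{\theta\theta}.
\end{equation}
\end{lem}

\begin{proof}
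We have $\hH_{x\alpha,y\beta}=\frac1{2n}\sum_\theta e^{i\theta(x-y)}D_\theta(\alpha,\beta)$, and $\sum_\theta e^{ij\theta}=0$ for $0<|j|<2n$. Hence on the first $n$ layers
\[
N\,\E\,\hH_{x\alpha,y\beta}\hH_{x'\alpha',y'\beta'}
=1_{x-y=x'-y'}\delta_{\alpha\alpha'}\delta_{\beta\beta'}+1_{x-y=y'-x'}\delta_{\alpha\beta'}\delta_{\beta\alpha'},
\]
which is the covariance in Definition \ref{def:ens}. The rest follows from $\E D_\theta YD_\theta=\frac2r(\tr Y)I$, $\E D_\theta YD_{-\theta}=\frac2rY^T$ and $\E D_\theta\tr(D_\theta Y)=\frac2rY$.
\end{proof}

We call the pairing of $D_\theta$ with itself \emph{direct}, and its pairing with $D_{-\theta}$ \emph{crossed}.

Each block $\Pi_{\theta\theta'}$ is a scalar matrix of norm $O(1/(1+n\,d(\theta,\theta')))$, where $d$ is distance on the circle. Thus $\sum_{\theta'}\|\Pi_{\theta\theta'}\|\le C\ell$. The kernel $\mathsf{F}(\theta,\theta')=\frac2r\|\Pi_{\theta\theta'}\|_F^2$ is Fej\'er's:
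\begin{equation}\label{eq:fejer}
\mathsf{F}e^{ih\theta}=(1-|h|/n)e^{ih\theta},\qquad -n<h\le n.
\end{equation}

\subsection{The Flow}

Fix $z$ as in Theorem \ref{thm:local}, and put $m=m(z)$ and $\mu=\im m\ge c$. Replace the $\xi_j$ by Brownian motions to get $\hH_t$, $0\le t\le1$. As in \cite{SW}, we move the spectral parameter too:
\[
z_t=z+(1-t)m,\qquad\eta_t=\im z_t,\qquad G_t=\Pi(\Pi\hH_t\Pi-z_t)^{-1}\Pi.
\]
Then $G_0=m\Pi$, and $G_1$ is the resolvent of $H$ extended by zero. We usually drop the subscript $t$. We have $G^T=G$ and the Ward identity $GG^*=G^*G=\eta^{-1}\im G$. It\^o's formula gives
\begin{equation}\label{eq:flow}
dG=-G\,d\hH\,G+G\Phi G\,dt,\qquad\Phi=\cS(G)-m=(g-m)+\tfrac2rY,
\end{equation}
where
\[
g(\theta)=\tfrac2r\tr G_{\theta\theta},\qquad Y=\sum_\theta P_\theta GP_{-\theta}.
\]
Our control parameters, all nondecreasing in $t$, are
\[
w=\frac\mu\eta,\qquad\kappa=\frac1{\min(r,N\eta)},\qquad b=r\kappa=\max\Big(1,\frac1{n\eta}\Big).
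\]
Since $\kappa\le\ell^{-A_0}$, for $A_0$ large a factor $\kappa^{1/20}$ absorbs any of the powers of $\ell$ hidden in $\lesssim$. For nondecreasing $X\ge0$ we have
\begin{equation}\label{eq:int}
\int_0^t\frac{X_s}{\eta_s}\,ds\le C\ell X_t,\qquad\int_0^t\frac{X_s}{\eta_s^2}\,ds\le\frac{X_t}{\mu\eta_t}.
\end{equation}

We use the continuous form of the matrix Freedman inequality \cite{Tr,BGM}.

\begin{lem}\label{lem:mart}
Let $M_t=\sum_j\int_0^tA_j\,d\xi_j$ be a matrix martingale with at most $2N$ rows and columns. Suppose $\int\sum_jA_jA_j^*\,dt$ and $\int\sum_jA_j^*A_j\,dt$ have norm at most a deterministic $\nu^2$. Then $\sup_t\|M_t\|\le\ell\nu$ with overwhelming probability.
\end{lem}

Our bounds $\nu_t^2$ on the variation up to time $t$ change by a bounded factor when $\eta_t$ is halved. Applying the lemma at the end of each dyadic range of $\eta_t$ thus gives $\|M_t\|\le C\ell\nu_t$ for all $t$ at once. By the \emph{rate} of a martingale we mean the derivative of its quadratic variation.

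\subsection{The Network}

\begin{defi}[Conductance, resistance]
Put $T(\theta,\theta')=\frac2r\|G_{\theta\theta'}\|_F^2$. By the Ward identity, row $\theta$ and column $\theta$ of $T$ both sum to $w_\theta:=\im g(\theta)/\eta$. Let $\mathcal{L}=\operatorname{diag}(w_\theta)-T$ and $\cD=(\mathcal{L}+\mathcal{L}^T)/2$. For real $f$ put $C_f=[f,G]$, so that
\begin{equation}\label{eq:dir}
\cD(f):=\ip{f}{\cD f}=\frac12\sum_{\theta,\theta'}T(\theta,\theta')(f(\theta)-f(\theta'))^2=\frac1r\|C_f\|_F^2.
\end{equation}
The \textbf{resistance} $R$ is the inverse of $\cD$ on functions of mean zero.
\end{defi}

Norms and inner products of functions of $\theta$ refer to counting measure. At time zero $T=|m|^2\mathsf{F}$, so $R_0$ multiplies $e^{ih\theta}$ by $n/(|m|^2|h|)$. We will compare $R$ with
\[
R_*=w^{-1}+\Sigma,\qquad\Sigma=(\eta/\eta_0)^2R_0.
\]

The crossed pairings connect the two halves of the circle. To control them we need a deterministic bound, which comes from the displacement rank.

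\begin{lem}\label{lem:flux}
We have $\sum_{\theta\theta'<0}T(\theta,\theta')\le C\ell/\eta^2$.
\end{lem}

\begin{proof}
Since $[Z,\hH]=0$ and $[Z,\Pi]$ has rank $2r$, the rank of $[Z,G]$ is at most $8r$. The same is true of $[\varphi(Z),G]$ for any M\"obius automorphism $\varphi$ of the disk. As $\varphi(Z)$ is unitary and $\|G\|\le1/\eta$,
\[
\sum_{\theta,\theta'}T(\theta,\theta')|\varphi(e^{i\theta})-\varphi(e^{i\theta'})|^2=\frac2r\|[\varphi(Z),G]\|_F^2\le\frac{64}{\eta^2}.
\]
Let $\varphi_j$ be the automorphism that multiplies $\tan(\theta/2)$ by $2^j$. It preserves each half of the circle. For each $\theta$ some $|j|\le C\ell$ gives $|\im\varphi_j(e^{i\theta})|\ge4/5$. Summing over these $j$ proves the lemma.
\end{proof}

\section{Determining the Resolvent}\label{sec:resolvent}

Let $\cV$ consist of the Fourier basis, the two vectors in Theorem \ref{thm:local}, and their conjugates. For $v\in\cV$ define the \emph{profile} $a_v(\theta)=\|P_\theta Gv\|^2$. We write $f^\circ$ for $f$ minus its mean over $\theta$. Note that
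\begin{equation}\label{eq:Ta}
T(\theta,\theta')=T(-\theta',-\theta)=\frac2r\sum_\alpha a_{e_{\theta'\alpha}}(\theta).
\end{equation}

\begin{prop}\label{prop:main}
Let $r\ge\ell^{A_0}$. With overwhelming probability the following hold at $t=1$, for all $z$ as in Theorem \ref{thm:local}, all $u,v\in\cV$ and all $\theta,\theta'$:
\[
|u^*(G-m\Pi)v|\le\ell^3\kappa^{1/2},\qquad\|G_{\theta\theta'}\|\le\ell^{10}b,\qquad\|a_v^\circ\|_\infty\le C(\ell^2+\kappa^{0.4}b).
\]
\end{prop}

Fix $z$, and put $\Xi=\sum_\theta T(\theta,-\theta)=\frac2r\|Y\|_F^2$. We stop the flow as soon as one of the following fails.
\begin{enumerate}
\item[(a)] $\|a_v\|_2^2\le\ell^2b/\eta$ and $\|a_v\|_\infty\le\ell^4b$ for all $v\in\cV$.
\item[(b)] $|v^*Gv|\le2$ for all $v\in\cV$, and $\|G_{\theta\theta'}\|\le\ell^{10}b$ for all $\theta,\theta'$.
\item[(c)] $\|\Phi\|\le\kappa^{1/2}$.
\item[(d)] $\Xi\le\ell^6b/\eta$.
\item[(e)] $R\preceq\frac{11}{10}R_*$.
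\end{enumerate}
All five hold strictly at $t=0$. Each of the next five lemmas improves one of them. \emph{Their conclusions hold with overwhelming probability, at all times up to the stopping time.}

We record some consequences of (a)--(c) and the Ward identity:
\begin{equation}\label{eq:basic}
\|a_v\|_1\le\frac2\eta,\qquad T(\theta,\theta')\le2\ell^4b,\qquad\|GP_\theta\|^2=\|P_\theta G\|^2\le\frac{\ell^{10}b}\eta,\qquad|w_\theta-w|\le\frac{\kappa^{1/2}}\eta.
\end{equation}
The third bound implies, for every $X$, that
\begin{equation}\label{eq:diag}
\sum_\theta\big(\|(GX)_{\theta\theta}\|_F^2+\|(XG)_{\theta\theta}\|_F^2\big)\lesssim\frac b\eta\|X\|_F^2.
\end{equation}
If the only nonzero blocks of $X$ are the $X_{\theta,-\theta}$, it also gives
\begin{equation}\label{eq:anti}
\|GX\|_F^2+\|XG\|_F^2\lesssim\frac b\eta\|X\|_F^2.
\end{equation}

\subsection{From Resistance to the Resolvent}

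We begin with a version of Nash's energy argument \cite{Na}.

\begin{lem}\label{lem:profile}
Let $\psi=\ell+\kappa^{0.45}b$. Then $\|a_v^\circ\|_2^2\le C\psi/\eta$ and $\|a_v^\circ\|_\infty\le C\ell\psi$. In particular, $\|a_v\|_2^2\le C\ell b/\eta$ and $\|a_v\|_\infty\le C\ell^2b$.
\end{lem}

\begin{proof}
Write $x=Gv$ and $a=a_v$. The mean $\bar a$ of $a$ is at most $1/(n\eta)\le b$. By \eqref{eq:S} and \eqref{eq:flow},
\begin{equation}\label{eq:aflow}
da(\theta)=\big[(Ta)(\theta)+q(\theta)+2\re x^*P_\theta G\Phi x\big]dt-2\re x^*P_\theta G\,d\hH\,x,
\end{equation}
where $q(\theta)$ is the crossed part of $x^*\cS(G^*P_\theta G)x$. By Cauchy--Schwarz,
\begin{equation}\label{eq:q}
|q(\theta)|\le\frac2r\sum_{\theta'}\|G_{\theta\theta'}\|\,\|G_{\theta,-\theta'}\|\sqrt{a(\theta')a(-\theta')}\le\frac2r\sum_{\theta'}\|G_{\theta\theta'}\|^2a(\theta').
\end{equation}
Hence $|q(\theta)|\lesssim\kappa b/\eta$. The term with $\Phi$ is at most $2\sqrt{a(\theta)}\,\|P_\theta G\|\|\Phi\|\|x\|\lesssim\kappa^{1/2}b/\eta$. By \eqref{eq:var}, the martingale in \eqref{eq:aflow} has rate at most
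\[
\frac{16}r\|a\|_\infty\|G^*P_\theta x\|^2\lesssim\frac{\kappa b}\eta\,a(\theta).
\]

Now apply It\^o's formula to $y=\|a^\circ\|_2^2$, using $\|a^\circ\|_1\le4/\eta$. The drift is $2\ip{a^\circ}{Ta^\circ}$ plus an error $\lesssim\kappa^{1/2}b/\eta^2$. This error includes the It\^o correction and the term $2\bar a\sum_\theta a^\circ(\theta)(w_\theta-w)$. The martingale part of $y$ has rate $\lesssim\kappa b^2/\eta^3$.

On $e^{ih\theta}$, $h\ne0$, the operator $w-R_*^{-1}$ lies between $0$ and $w^2\Sigma$, which is at most $Cn/|h|$. Each normalized Fourier coefficient of $a$ has squared modulus at most $\|a\|_1^2/2n$. So by (e),
\[
\ip{a^\circ}{Ta^\circ}=\sum_\theta w_\theta a^\circ(\theta)^2-\cD(a^\circ)\le\frac w{10}y+\ip{a^\circ}{(w-R_*^{-1})a^\circ}\le\frac w{10}y+\frac{C\ell}{\eta^2}.
\]
It follows that
\[
y_t\le\frac15\int_0^tw_sy_s\,ds+\frac{C\psi_t}{\eta_t}\le\frac1{\eta_t}\Big(\frac15\sup_{s\le t}\eta_sy_s+C\psi_t\Big).
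\]
This gives the first claim.

By \eqref{eq:Ta}, the rows of $T$ obey the same bound. Therefore
\[
(Ta)(\theta)=\bar aw_\theta+\ip{T(\theta,\cdot)^\circ}{a^\circ}=\bar aw+O(\psi/\eta).
\]
The main term does not depend on $\theta$. Subtracting the mean in \eqref{eq:aflow} and integrating gives the second claim. The rest follows from $\bar a\le b$.
\end{proof}

\begin{lem}\label{lem:iso}
For $u,v\in\cV$ we have $|u^*(G-m\Pi)v|\le C\ell^{5/2}\kappa^{1/2}$. Also $\|G_{\theta\theta'}\|\le C\ell^9b$.
\end{lem}

\begin{proof}
The drift of $u^*Gv$ is at most $2\kappa^{1/2}/\eta$. Its martingale has rate at most $\frac4r\sum_\theta a_{\bar u}(-\theta)a_v(\theta)\le4\ell^2\kappa/\eta$. This proves the first bound.

The drift of $G_{\theta\theta'}$ has norm $\lesssim\kappa^{1/2}b/\eta$. One of its two matrix rates is $P_\theta G\cS(GP_{\theta'}G^*)G^*P_\theta$, which by \eqref{eq:Snorm} and \eqref{eq:basic} has norm at most $4\ell^{14}b^2/\eta$. The other has the same form. Now use \eqref{eq:int} and Lemma \ref{lem:mart}.
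\end{proof}

Next we work at a fixed time, with a recursive moment estimate as in \cite{HKR}.

\begin{lem}\label{lem:phi}
We have $\|\Phi\|\lesssim\kappa^{3/4}$.
\end{lem}

\begin{proof}
Fix $t$ and $\theta$, and for the moment do not stop the flow. Since $\Pi\hH_tG=\Pi+z_tG$,
\begin{align}
F&:=\frac2r\tr\big(P_\theta\Pi(\hH_t+t\cS(G))G\big)\nonumber\\
&=1+z_tg(\theta)+\frac{2t}r\sum_{\theta'}\Big(g(\theta')\tr(\Pi_{\theta\theta'}G_{\theta'\theta})+\frac2r\tr(\Pi_{\theta\theta'}G_{\theta',-\theta'}G_{-\theta',\theta})\Big).\label{eq:F}
\end{align}
Gaussian integration by parts and \eqref{eq:var} give $\E[F\Psi]=\E[\partial_U\Psi]$ for bounded Lipschitz $\Psi(\hH_t)$. Here $\partial_U$ is the derivative, extended complex linearly, in the direction
\[
U=\frac{4t}{r^2}\sum_{\theta'}P_{\theta'}(X+X^T)P_{\theta'},\qquad X=GP_\theta\Pi.
\]
Let $\chi_0$ be a Lipschitz cutoff equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Put $\Theta=\ell^2r\kappa^{1/2}$ and
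\[
\chi=\chi_0\Big(\max_{\theta_1,\theta_2}\frac{\|G_{\theta_1\theta_2}\|_F}{\Theta}\Big)\,\chi_0\Big(\max_{\theta_1,\theta_2}\frac{|\tr G_{\theta_1\theta_2}|}{2r}\Big).
\]
On the support of $\chi$ we have $\sum_{\theta'}\|U_{\theta'\theta'}\|\lesssim\Theta/r^2$. So each block of $\partial_UG=-GUG$ has trace norm $\lesssim\Theta^3/r^2\lesssim r\kappa^{3/2}$, and the same holds for $\partial_U\overline G$. By \eqref{eq:F},
\[
|\partial_UF|+|\partial_U\overline F|\lesssim\kappa^{3/2},\qquad|\partial_U\chi|\lesssim\kappa.
\]
Taking $\Psi=\chi^{2p}F^{p-1}\overline F^{\,p}$ and using H\"older's inequality, we get
\[
\|\chi F\|_{L^{2p}}^2\lesssim p\kappa^{3/2}+p\kappa\|\chi F\|_{L^{2p}}.
\]
With $p=\lceil\ell^2\rceil$ this gives $|\chi F|\lesssim\kappa^{3/4}$ with overwhelming probability. A union bound over a grid of mesh $N^{-100}$, together with the modulus of continuity of Brownian motion, extends this to all $t$ and $\theta$.

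Up to the stopping time $\chi=1$, by (a) and Lemma \ref{lem:iso}. Put $\Delta=g-m$. Since $z_t+tm=-1/m$,
\[
F=-\frac{\Delta(\theta)}m+\frac{2t}r\tr(P_\theta\Pi\Phi G).
\]
The crossed part of $\Phi$ contributes $\lesssim\Theta^2/r^2\lesssim\kappa$. In the direct part we replace $G$ by $m\Pi$, which by (c) and Lemma \ref{lem:iso} costs $\lesssim\kappa$. Hence
\[
\|(1-tm^2\mathsf{F})\Delta\|_\infty\lesssim\kappa^{3/4}.
\]
Since $\im m\ge c$, we have $|1-sm^2|\ge c$ for $0\le s\le1$. By \eqref{eq:fejer}, the multiplier of $(1-tm^2\mathsf{F})^{-1}$ is bounded and has bounded total variation. Summation by parts shows that this operator has norm $O(\ell)$ for $\|\cdot\|_\infty$. Thus $\|\Delta\|_\infty\lesssim\kappa^{3/4}$. Finally, $\|Y\|/r\lesssim\kappa$ by (b).
\end{proof}

\subsection{From the Resolvent to Resistance}

\begin{lem}\label{lem:xi}
We have $\Xi\le C\ell^5b/\eta$.
\end{lem}

\begin{proof}
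By \eqref{eq:q}, $|q|\le Ta$. Summing \eqref{eq:aflow} with $v=e_{-\theta,\alpha}$ therefore gives
\[
d\Xi\le\Big[2\sum_{\theta,\theta'}T(\theta,\theta')T(\theta',-\theta)+\frac4r\re\tr(Y^*G\Phi G)\Big]dt-\frac4r\re\tr(Y^*G\,d\hH\,G).
\]
In each term of the double sum, one of the two factors joins opposite halves of the circle. By Lemma \ref{lem:flux} and \eqref{eq:basic}, the sum is at most $C\ell^5b/\eta^2$.

Let $\sigma(\theta)=\operatorname{sign}\theta$. It anticommutes with $Y$, so
\[
-2\tr(Y^*G\Phi G)=\tr\Big(\sigma Y^*\big([\sigma,G]\Phi G+G\Phi[\sigma,G]+G[\sigma,\Phi]G\big)\Big),
\]
and $[\sigma,\Phi]=\frac4r\sigma Y$. Lemma \ref{lem:flux} gives $\|[\sigma,G]\|_F\lesssim\sqrt r/\eta$. By (d) and \eqref{eq:anti}, the products of $G$ with $Y^*$, $\sigma Y^*$ or $\sigma Y$, in either order, have Frobenius norm $\lesssim\sqrt r\,b/\eta$. Hence the term with $\Phi$ contributes $\lesssim\kappa^{1/2}b/\eta^2$ to the drift. By \eqref{eq:var} and \eqref{eq:diag}, the martingale has rate $\lesssim\kappa^2b/\eta^3$. Integrating proves the lemma.
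\end{proof}

The next lemma is the main step.

\begin{lem}\label{lem:res}
We have $R\preceq(1+o(1))R_*$.
\end{lem}

\begin{proof}
We first show that
\begin{equation}\label{eq:Dflow}
d\cD\succeq\Big[\Big(2w-\frac{C\kappa^{1/2}}\eta\Big)\cD-\cD^2\Big]dt+\sum_jA_j\,d\xi_j,\qquad\sum_jA_jRA_j\preceq\frac\kappa\eta\,\cD,
\end{equation}
where $\sum_jA_j\,d\xi_j$ is the martingale part of $d\cD$. Let $f$ be real with mean zero. Since $f$ commutes with every block of $\hH$, \eqref{eq:flow} gives
\[
dC_f=-C_f\,d\hH\,G-G\,d\hH\,C_f+\big(C_f\Phi G+G\Phi C_f+G[f,\Phi]G\big)dt.
\]
We insert this into \eqref{eq:dir}.

\smallskip
\emph{Terms with $\Phi$.} The first two contribute at most $4\kappa^{1/2}\cD(f)/\eta$ in absolute value. For the third, let $u=R_*^{-1}f$, so that $f=u/w+\Sigma u$. By (e), $\ip{u}{R_*u}\le\frac{11}{10}\cD(f)$. Since $\Sigma(\theta,\theta)\le C\ell\eta^2$, we get
\[
\|u/w\|_2^2\le C\eta\,\cD(f),\qquad\|\Sigma u\|_\infty^2\le C\ell\eta^2\cD(f).
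\]
Using $T\lesssim b$ on the first part of $f$ and (d) on the second,
\[
\|[f,\Phi]\|_F^2=\frac2r\sum_\theta(f(\theta)-f(-\theta))^2T(\theta,-\theta)\lesssim\kappa\eta\,\cD(f).
\]
By \eqref{eq:anti}, $\|G[f,\Phi]G\|_F^2\lesssim r\kappa^2\cD(f)/\eta^2$. So the third term contributes $\lesssim\kappa\cD(f)/\eta$.

\smallskip
\emph{The It\^o term.} This is $r^{-1}\sum_j\|C_fB_jG+GB_jC_f\|_F^2$. The crossed pairings give four sums over $\theta$, each with the prefactor $2/r^2$. Up to transposition and conjugation, each summand is the trace of a product of four factors. Two are of the form $GP_{\pm\theta}$ or $P_{\pm\theta}G$, and two are of the form $C_fP_{\pm\theta}$ or $P_{\pm\theta}C_f$. We bound the former in operator norm and the latter in Frobenius norm. The total is $\lesssim r^{-2}(b/\eta)\|C_f\|_F^2=\kappa\cD(f)/\eta$.

For the direct pairings we use $C_fD_\theta G+GD_\theta C_f=[f,GD_\theta G]$. They give exactly
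\[
\frac12\sum_{\theta,\theta',\theta''}T(\theta,\theta'')T(\theta'',\theta')(f(\theta)-f(\theta'))^2.
\]
Write $f(\theta)-f(\theta')=(f(\theta)-f(\theta''))-(f(\theta')-f(\theta''))$ and expand. The result is at least
\[
2\min_\theta w_\theta\,\cD(f)-\ip{\mathcal{L}^Tf}{\mathcal{L}f}\ge2\Big(w-\frac{\kappa^{1/2}}\eta\Big)\cD(f)-\|\cD f\|_2^2.
\]
This proves the first half of \eqref{eq:Dflow}.

\smallskip
\emph{The martingale.} For real $\gamma$ we have $\ip{f}{A_j\gamma}=-r^{-1}\re\tr(B_jX)$, where
\[
X=GC_\gamma^*C_f+C_fC_\gamma^*G+\big(GC_f^*C_\gamma+C_\gamma C_f^*G\big).
\]
Let $\gamma$ be an auxiliary centered Gaussian function of $\theta$, with covariance either $\Sigma$ or $w^{-1}I$. We claim that in both cases
\begin{equation}\label{eq:claim}
\E_\gamma\sum_\theta\|X_{\theta\theta}\|_F^2\lesssim\frac{b^2}\eta\|C_f\|_F^2.
\end{equation}
Since $A_j$ kills constants, \eqref{eq:claim} and \eqref{eq:var} give $\sum_j\ip{f}{A_jR_*A_jf}\lesssim\kappa^2\cD(f)/\eta$. With (e), this is the second half of \eqref{eq:Dflow}.

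For covariance $\Sigma$ we have $\E\|\gamma\|_\infty^2\lesssim\eta^2$. For the first two terms of $X$ use \eqref{eq:diag} and $\|C_\gamma\|\le2\|\gamma\|_\infty/\eta$. For the last two use $\|G\|\le1/\eta$ and
\[
\|C_\gamma P_\theta\|^2=\|(\gamma-\gamma(\theta))GP_\theta\|^2\lesssim\|\gamma\|_\infty^2\,b/\eta,
\]
together with the same bound for $P_\theta C_\gamma$. Each term contributes $\lesssim(b/\eta)\|C_f\|_F^2$, and $b\ge1$.

For covariance $w^{-1}I$, note that the bracket in $X$ differs from $G[C_f^*,\gamma]G$ by a commutator with $\gamma$, whose diagonal blocks vanish. We are left with six terms $\pm X_1\gamma X_2$, where $(X_1,X_2)$ is one of
\[
(GG^*,C_f),\quad(C_f,G^*G),\quad(G,G^*C_f),\quad(C_fG^*,G),\quad(G,C_f^*G),\quad(GC_f^*,G).
\]
The blocks of $G$ have norm $\lesssim b$, and those of $GG^*=G^*G$ have norm $\lesssim b/\eta$. So in every case
\[
\E_\gamma\sum_\theta\|(X_1\gamma X_2)_{\theta\theta}\|_F^2=\frac1w\sum_{\theta,\theta'}\|(X_1)_{\theta\theta'}(X_2)_{\theta'\theta}\|_F^2\lesssim\eta\cdot\frac{b^2}{\eta^2}\|C_f\|_F^2.
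\]
This proves \eqref{eq:claim}.

\smallskip
\emph{Inversion.} Put $\widetilde R=R/\eta^2$ and $\widetilde R_*=R_*/\eta^2=(\mu\eta)^{-1}+R_0/\eta_0^2$. The latter is nondecreasing in $t$. It\^o's formula for the inverse, \eqref{eq:Dflow} and $d(\eta^{-2})=2w\eta^{-2}dt$ give
\[
d\widetilde R\preceq\Big(\frac1{\eta^2}+\frac{C\kappa^{1/2}}\eta\widetilde R\Big)dt+dM,\qquad dM=-\frac1{\eta^2}\sum_jRA_jR\,d\xi_j.
\]
By (e) and \eqref{eq:int}, $\widetilde R\preceq(1+C\ell\kappa^{1/2})\widetilde R_*+M$.

Let $t'$ be the end of a dyadic range of $\eta_t$, and put $Q=\widetilde R_*(t')^{-1/2}$. For $t\le t'$, (e) gives $Q\widetilde RQ\preceq\frac{11}{10}$ and $RQ^2R\preceq\frac{11}{10}\eta^2R$. By \eqref{eq:Dflow}, the rate of $QMQ$ has norm at most $2\kappa/\eta$. Lemma \ref{lem:mart} gives $\|QMQ\|\lesssim\kappa_{t'}^{1/2}$. Within this dyadic range $\widetilde R_*(t')\preceq2\widetilde R_*(t)$, so $M\preceq o(1)\widetilde R_*$.
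\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:main} and Theorem \ref{thm:local}]
By Lemmas \ref{lem:profile}--\ref{lem:res}, with overwhelming probability (a)--(e) hold strictly at the stopping time. By continuity the flow is then never stopped, and the lemmas hold at $t=1$. The quantities in the proposition are $N^C$-Lipschitz in $z$, so a net gives all $z$ at once. For the eigenvectors, take $z=\lambda_a+i\eta$ with $\eta=\ell^{A_0}/N$ and use $|u^*v_a|^2\le\eta\im(u^*Gu)\le2\eta$.
\end{proof}

\section{Limiting Behavior of the Overlaps}\label{sec:overlaps}

From now on $t=1$, and we may assume $A_0\ge100$. Put
\[
L=\ell^{A_0},\qquad K=L^{1000},\qquad K_1=K^{10},
\]
and choose $A_1$ so that $\min(n,r)\ge K_1^5$. The \emph{window} at $E$ is $[E-K/N,E+K/N]$. Let $V(E)$ be the matrix whose columns are the $v_a$ with $\lambda_a$ in this window.

\begin{lem}\label{lem:overlap}
Let $|E_0|\le2-2\delta$, and let $E$ be uniform on $|E-E_0|\le K_1^2/4N$ and independent of $H$. With probability $1-o(1)$, the matrix $V=V(E)$ satisfies
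\begin{equation}\label{eq:overlap}
\sum_{h=1}^{2n-1}\|V^TZ^hV\|_F^2\le K^{-2}.
\end{equation}
\end{lem}

\begin{proof}
We work on the event of Proposition \ref{prop:main}. Put $y_1=K_1/N$, $y_2=K_1^2/N$ and
\begin{equation}\label{eq:Q}
\cQ(X,X')=\sum_{h=1}^{2n-1}\tr(XZ^hX'Z^{-h})=2n\sum_\theta\tr(X_{\theta\theta}X'_{\theta\theta})-\tr(XX').
\end{equation}
For $y_1\le\eta=\im z\le y_2$, the bound on $a_v^\circ$ and \eqref{eq:Ta} give
\[
\cQ(G,G^*)=N\sum_\theta\Big(T(\theta,\theta)-\frac{w_\theta}{2n}\Big)\le CNn(\ell^2+\kappa^{0.4}b)\le\frac{CNK_1^{-0.4}}\eta.
\]
Consequently $|\cQ(G,G)|\le\cQ(G,G^*)+2\|G\|_F^2\le CN/\eta$.

We integrate over the segment $|\re z-E_0|\le y_2$, $\im z=y_1$. The function $\cQ(G,G)$ is analytic in $z$. Moving the contour to the other three sides of the rectangle that reaches height $y_2$ shows that its integral is $O(N\log K_1)$. Since $2\cQ(\im G,\im G)=\cQ(G,G^*)-\re\cQ(G,G)$, the integral of $\cQ(\im G,\im G)$ is at most $CNK_1^{0.6}$.

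On the other hand,
\[
\cQ(\im G,\im G)=\sum_{a,a'}\pi_{aa'}\im\frac1{\lambda_a-z}\im\frac1{\lambda_{a'}-z},\qquad\pi_{aa'}=\sum_{h=1}^{2n-1}(v_a^TZ^hv_{a'})^2\ge0.
\]
A pair with $|\lambda_a-E_0|\le y_2/2$ and $|\lambda_a-\lambda_{a'}|\le y_1$ contributes at least $c\pi_{aa'}/y_1$ to the integral. The sum of $\pi_{aa'}$ over such pairs is therefore at most $CK_1^{1.6}$. Only these pairs can lie in the window at $E$, and each does so with probability at most $4K/K_1^2$. So the left side of \eqref{eq:overlap} has mean over $E$ at most $CKK_1^{-0.4}=CK^{-3}$. Markov's inequality completes the proof.
\end{proof}

\section{Limiting Spacing Measure}\label{sec:spacing}

We now show that a small Toeplitz perturbation acts on a window like a GOE matrix. Eigenvector estimates are used to a similar end for band matrices in \cite{XYYY}. We need the following result of Landon, Sosoe and Yau.

\begin{thm}[{\cite[Theorem 2.2]{LSY}}]\label{thm:LSY}
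Fix $\epsilon>0$, and let $k^{-1+\epsilon}\le g_1\le k^{-\epsilon}$, $g_2\le k^{-\epsilon}$ and $g_1k^\epsilon\le t\le g_2^2k^{-\epsilon}$. Let $\Lambda_0$ be a deterministic $k\times k$ diagonal matrix with $\|\Lambda_0\|\le k^C$. Suppose $m_0(\zeta)=k^{-1}\tr(\Lambda_0-\zeta)^{-1}$ satisfies $c\le\im m_0(\zeta)\le C$ for $|\re\zeta|\le g_2$ and $g_1\le\im\zeta\le10$. Define $m_t$ by $m_t(\zeta)=m_0(\zeta+tm_t(\zeta))$, and put $\rho_t=\pi^{-1}\im m_t$ on the real line.

Add to $\Lambda_0$ a GOE matrix with off-diagonal variance $t/k$. For $|e|\le g_2/2$, the correlation functions of its eigenvalues, centered at $e$ and multiplied by $k\rho_t(e)$, converge vaguely to those of ${\rm Sine}_1$ as $k\to\infty$.
\end{thm}

Since ${\rm Sine}_1$ is determined by its correlation functions, this gives convergence in law.

\begin{proof}[Proof of Theorem \ref{thm:goe}]
Put $\tau=K^{1/10}$ and $s=\tau/N$, and let $W$ be an independent copy of $H$. The matrix $H+\sqrt sW$ has the law of $\sqrt{1+s}\,H$. So it suffices to treat $H+\sqrt sW$ along any sequence of energies $|E_0|\le2-2\delta$.

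Adding $xI$ to $H$ shifts only $r$ independent Gaussians of variance $2/N$. This changes the law by at most $|x|\sqrt{Nr}$ in total variation, which for $|x|\le K_1^2/N$ is at most $K_1^2/\sqrt n=o(1)$. We may therefore replace $E_0$ by the random energy $E$ of Lemma \ref{lem:overlap}.

Condition on $H$ and $E$ satisfying Proposition \ref{prop:main} and \eqref{eq:overlap}. Let $\Lambda$ be the diagonal matrix of the $k$ eigenvalues in the window, and put $V=V(E)$ and $\Gamma=V^TWV$. Integrating the local law at height $L/N$ shows that
\begin{equation}\label{eq:count}
\#\{a:\lambda_a\in I\}=(1+o(1))N\rho(E)|I|
\end{equation}
for all intervals $I$ in the window with $|I|\ge K^{1/50}/N$. In particular $k\asymp K$.

\smallskip
\emph{Step 1: $\Gamma$ is nearly GOE.} Let $X_0$ be real symmetric of size $k$, and put $X=VX_0V^T$. By \eqref{eq:var}, \eqref{eq:Q} and \eqref{eq:overlap},
\[
\operatorname{Var}\tr(X_0\Gamma)=\frac2N\big(\|X_0\|_F^2+\cQ(X,X)\big)=\frac2N\|X_0\|_F^2\big(1+O(K^{-2})\big).
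\]
Hence the Gaussian matrix $\Gamma$ is within total variation distance $O(kK^{-2})=o(1)$ of a GOE matrix with off-diagonal variance $1/N$.

\smallskip
\emph{Step 2: Reduction to the window.} Let $Q=\max(|H-E|,K/N)^{-1/2}$, extended by zero off the range of $\Pi$. Then $Q^2\preceq C+C\sum_y\im G(E+iy)$, where $y$ runs dyadically from $K/N$ to $1$. Proposition \ref{prop:main} gives
\begin{equation}\label{eq:Qb}
\tr(Q^2)_{\theta\theta}\le Cr\ell,\qquad\|(Q^2)_{\theta\theta}\|\le C\ell^{11}r/K.
\end{equation}
By \eqref{eq:Snorm}, $s\|Q\cS(Q^2)Q\|\le C\ell\tau/K$. Lemma \ref{lem:mart} then gives $\|\sqrt sQWQ\|\le\beta:=K^{-0.44}$ with overwhelming probability.

Let $|x-E|\le\tau/N$. After multiplying on both sides by $Q$, the block of $H+\sqrt sW-x$ outside the window is within $2\beta$ of a diagonal matrix of signs. So it is invertible, and its inertia does not depend on $x$. Let $G_o$ be $(H-E)^{-1}$ restricted to the eigenvectors outside the window. The Schur complement of the outer block is
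\[
\Lambda+\sqrt s\Gamma-B-x+O(\beta^3K/N),\qquad B=sV^TWG_oWV,
\]
and the error is $o(1/N)$ in norm. By additivity of inertia, the eigenvalues of $H+\sqrt sW$ near $E$ agree up to $o(1/N)$ with those of $\Lambda+\sqrt s\Gamma-B$.

\smallskip
\emph{Step 3: The mean of $B$ is nearly scalar.} We have $\E B=sV^T\cS(G_o)V$ and $|G_o|\preceq Q^2$. By \eqref{eq:Qb}, the crossed part of $\cS(G_o)$ has norm $O(\ell^{11}/K)$. The direct part is a real function of $\theta$ bounded by $C\ell$. It therefore equals $\sum_{h=0}^{2n-1}c_hZ^h$ with $c_0$ real and $\sum|c_h|^2\le C\ell^2$. By \eqref{eq:overlap},
\[
\|\E B-sc_0\|\le Cs\ell^{11}/K=o(1/N).
\]

\smallskip
\emph{Step 4: The fluctuation of $B$ is negligible.} As in the proof of Theorem \ref{thm:local}, each column $v_a$ of $V$ has $\|P_\theta v_a\|^2\le2rL/N$. By \eqref{eq:Snorm}, the Gaussian vector $Wv_a$ has covariance of norm at most $8L/N$. Also $\|G_o\|_F^2\le2\|G(E+iK/N)\|_F^2\le CN^2/K$. So each entry of $B'=B-\E B$, which is a centered Gaussian quadratic form, has variance at most $Cs^2L^2/K$.

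Put $y=\tau^2/N$ and $Q_1=\max(|\Lambda-E|,y)^{-1/2}$. The local law gives $\tr Q_1^2\le CN\ell$, and so $\E\|Q_1B'Q_1\|_F^2\le C\tau^2L^2\ell^2/K$. With probability $1-o(1)$ we thus have
\[
\|Q_1B'Q_1\|\le K^{-0.39},\qquad\|Q_1(\sqrt s\Gamma-sc_0)Q_1\|\le C\ell^{3/2}\tau^{-1/2}.
\]
The second bound uses Step 1 and Lemma \ref{lem:mart}.

Consider $X_u=\Lambda-sc_0+\sqrt s\Gamma-uB'$ for $0\le u\le1$. Let $\phi$ be a unit eigenvector whose eigenvalue satisfies $|\lambda-E|\le y$, and put $\widetilde\phi=Q_1^{-1}\phi$. The eigenvalue equation gives
\[
\|Q_1(\Lambda-E)Q_1\widetilde\phi\|\le\sqrt y+o(1)\|\widetilde\phi\|.
\]
The diagonal matrix on the left has entries $\pm1$ where $|\lambda_a-E|\ge y$. On the other coordinates $\widetilde\phi$ has norm at most $\sqrt y$. Hence $\|\widetilde\phi\|^2\le5y$, and
\[
|d\lambda/du|=|\phi^TB'\phi|\le5yK^{-0.39}=o(1/N).
\]
We conclude that the eigenvalues of $H+\sqrt sW$ near $E$ agree up to $o(1/N)$ with those of $\Lambda-sc_0+\sqrt s\Gamma$. By Step 1, we may take $\Gamma$ to be exactly GOE.

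\smallskip
\emph{Step 5: Rescaling.} Apply Theorem \ref{thm:LSY} with
\[
\Lambda_0=\frac Nk(\Lambda-E),\qquad t=\frac\tau k\asymp k^{-0.9},\qquad e=tc_0,\qquad g_1=k^{-0.95},\qquad g_2=k^{-1/4}.
\]
The hypothesis on $m_0$ follows from \eqref{eq:count}. Moreover, \eqref{eq:count} gives $\im m_0(\zeta)=\pi\rho(E)+o(1)$ when $|\zeta|\le g_2$ and $\im\zeta\ge g_1$.

It remains to identify $\rho_t(e)$. Put $\zeta=e+i\eta+tm_t(e+i\eta)$, and let $\eta$ decrease from $g_2/2$ to $0$. The standard bound $|m_t|\le t^{-1/2}$ gives $|\zeta|\le g_2$. As long as $\im\zeta\ge g_1$, we have $\im m_t=\pi\rho(E)+o(1)$, and hence $\im\zeta\ge ct>2g_1$. By continuity this persists down to $\eta=0$. So $\rho_t(e)=\rho(E)+o(1)$, and undoing the scaling proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:gaps}]
For the rescaled process at $E$, count the points in $[0,1]$ whose next gap is less than $x$. Take expectations and integrate against $\rho(E)\,dE$ over $J$. The GOE spacing law is continuous, so Theorem \ref{thm:goe} and Fatou's lemma give the required lower bound on the limit inferior. The same argument applies to gaps greater than $x$. The two proportions sum to $1+o(1)$ by Theorem \ref{thm:local}, so both converge.
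\end{proof}

\section{Concluding Remarks and Future Work}

With Gaussian weights, a period of $(\log N)^{A_1}$ restores the semi-circle, the delocalization of bulk eigenvectors and the bulk GOE spacings. The Toeplitz boundary enters the lower bound on the conductance only through the initial condition $G_0=m\Pi$. For a block circulant matrix the initial network has no edges, in agreement with Remark \ref{rek:circ}.

Two questions remain open. The first is the true threshold. The period must grow for the limiting density to be the semi-circle, and the analogy with critical band matrices \cite{MFDQS} suggests that $r\to\infty$ is enough for GOE statistics. Our proof needs a large power of $\log N$, which we have not optimized. The assumption that $N/r$ is large is used only to randomize the energy in \S\ref{sec:spacing}.

The second is whether Theorem \ref{thm:goe} holds for periodic weights equal to $\pm1$, the values used in \cite{BLMST}. We do not prove this. A single periodic sign controls up to $2n$ entries, so replacing the Brownian flow by sign changes would require bounds on the influence of each sign that our estimates do not give.

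\end{document}
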